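\documentclass[final,letter]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\providecommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{{\mathcal{E}}}
\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\vx}{\vc{x}}
\newcommand{\vu}{\vc{u}}
\newcommand{\vv}{\vc{v}}
\newcommand{\vz}{\vc{0}}

\newtheorem{thm}{Theorem}[section]

\title{A Short Stability Proof for\\Sparsely-Packetized Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Nagahara, Quevedo, and
{\O}stergaard for sparse packetized predictive control. The plant is linear,
reachable, and single-input, packets have length $N$, and at most $N-1$
consecutive packets are lost. By the Riccati equation, the cost of a packet
bounds the Lyapunov function at every predicted state, so the constraint on
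that cost is already a contraction estimate. The argument gives exponential
decay, for all feasible packets, under a weaker design condition that does not
involve $N$.
\end{abstract}

\section{Packetized Predictive Control}
\label{sec:ppc}

The plant is the single-input linear system
\begin{equation}
  \label{eq:plant}
  \vx(k+1)=A\vx(k)+Bu(k),\qquad \vx(k)\in\R^n,\quad u(k)\in\R,\quad k\in\N_0,
\end{equation}
with $(A,B)$ reachable; in particular, $B\neq\vz$.
At every time $k$, the controller computes from $\vx(k)$ a packet
$\vu=[u_0,\dots,u_{N-1}]^\top\in\R^N$ and transmits it over a channel that may
lose it. The actuator keeps the latest packet to have arrived and applies its
entries one after another; see, e.g., \cite{QueNes11}.

Let $k_0<k_1<\cdots$ be the times at which packets arrive. If $\vu$ arrives at
time $k_j$, then $u(k_j+i)=u_i$ for $0\le i<k_{j+1}-k_j$. Inputs before $k_0$
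are arbitrary. We say that the dropouts are {\em bounded} if
\begin{equation}
  \label{eq:drop}
  k_{j+1}-k_j\le N,\qquad j\in\N_0.
\end{equation}
Thus at most $N-1$ packets are lost between two arrivals, which is exactly
what is needed for the buffer to supply every input from time $k_0$ on.

\section{Sparse Packet Design and Asymptotic Stability}
\label{sec:design}

Write $\|\vx\|_M^2\eq\vx^\top M\vx$. Given weights $P,Q>0$, a state $\vx$, and a
packet $\vu$, define the predicted states and the cost by
\[
 \vx_0\eq\vx,\qquad \vx_{i+1}\eq A\vx_i+Bu_i,\qquad
 J(\vx,\vu)\eq\sum_{i=1}^{N-1}\|\vx_i\|_Q^2+\|\vx_N\|_P^2 .
\]
To obtain packets that compress well, Nagahara, Quevedo, and {\O}stergaard
\cite{NQO12a} minimize the number $\|\vu\|_0$ of nonzero entries:
\begin{equation}
  \label{eq:opt}
  \min_{\vu\in\R^N}\|\vu\|_0\quad\text{subject to}\quad
  J\bigl(\vx(k),\vu\bigr)\le\|\vx(k)\|_W^2 .
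\end{equation}
A packet is {\em feasible} if it satisfies this constraint. Their stability
theorem covers all feasible packets, and so it also applies to the approximate
solutions found by orthogonal matching pursuit.

The theorem is stated in \cite{NQO12a,NQO12b} and proved in
\cite[Lemmas 10, 11, 13 and Theorem 14]{NQO14}. That proof splits a feasible
packet into the least-squares packet and an error, and identifies the former
with a state feedback by dynamic programming. It then rewrites the error as a
disturbance acting on the feedback loop, estimates the disturbance at each
step, and sums the resulting recursion. We know of no other proof; the
extension to disturbed plants in \cite{BNO21} reuses the same lemmas. In this
note, one telescoping inequality replaces all of these steps.

The statement involves the matrices
\[
 \Phi\eq\begin{bmatrix}\Phi_0\\ \vdots\\ \Phi_{N-1}\end{bmatrix},\quad
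 \Phi_i\eq[A^iB,\dots,B,\vz,\dots,\vz]\in\R^{n\times N},\quad
 \bar Q\eq\mathrm{diag}\{\underbrace{Q,\dots,Q}_{N-1},P\}.
\]
Since $B\ne\vz$, the columns of $\Phi$ are independent and
$\Phi^\top\bar Q\Phi>0$.

\begin{thm}[Asymptotic Stability \cite{NQO12a,NQO14}]
\label{thm:main}
Let the dropouts satisfy \eqref{eq:drop}, and let the design data be as follows:
\renewcommand{\theenumi}{\roman{enumi}}
\begin{enumerate}
\item $Q>0$ is arbitrary.
\item $P>0$ solves the Riccati equation
\begin{equation}
 \label{eq:ric}
 P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q .
\end{equation}
\item The constants $\rho$ and $c$ are
\[
 \rho\eq1-\lambda_{\min}(QP^{-1}),\qquad
 c\eq\frac{1-\rho^N}{1-\rho}\,\max_{0\le i<N}
 \lambda_{\max}\bigl\{\Phi_i^\top P\Phi_i(\Phi^\top\bar Q\Phi)^{-1}\bigr\}.
\]
\item $0<\E<(1-\rho)P/c$.
\item $W=P-Q+\E$.
\end{enumerate}
Then $\vx(k)\to\vz$ as $k\to\infty$, for every initial state and every choice
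of feasible packets.
\end{thm}

Three slips in the extended abstract \cite{NQO12a} are corrected here as they
are in \cite{NQO14}. The matrix $\Phi_i$ is a block row of $\Phi$, not a
column, as the dimensions require. The sum in $J$ starts at $i=1$, not $i=0$,
in agreement with the matrix form of the constraint in
\cite[Section 3]{NQO12a}. The bound on consecutive dropouts is $N-1$, not $N$.
Section~\ref{sec:example} shows that the last two corrections are also forced.

We obtain Theorem~\ref{thm:main} as a special case of the next statement, in
which $\Phi$, $\rho$, and $c$ do not appear.

\begin{thm}[Exponential Decay]
\label{thm:exp}
Let the dropouts satisfy \eqref{eq:drop}, let $P,Q>0$ satisfy \eqref{eq:ric},
and let $W=P-Q+\E$ with $0<\E<Q$. Then every state has a feasible packet, the
number $\gamma\eq\lambda_{\max}(WP^{-1})$ lies in $(0,1)$, and every choice of
feasible packets gives
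\begin{equation}
 \label{eq:rate}
 \|\vx(k)\|_P^2\le\gamma^{(k-k_0)/N}\,\|\vx(k_0)\|_P^2,\qquad k\ge k_0 .
\end{equation}
\end{thm}

\section{Proofs by a Tail-Cost Bound}
\label{sec:proof}

Recall that, for symmetric $S$ and $M>0$, the extreme eigenvalues of $SM^{-1}$
are the extreme values of the quotient $\vv^\top S\vv/\vv^\top M\vv$ over
$\vv\ne\vz$.

\medskip
{\em Proof of Theorem~\ref{thm:exp}}.
Put $r\eq B^\top PB>0$ and $K\eq-r^{-1}B^\top PA$. Completing the square in $u$
and using \eqref{eq:ric}, we have
\begin{equation}
 \label{eq:square}
 \|\vx\|_Q^2+\|A\vx+Bu\|_P^2=\|\vx\|_P^2+r(u-K\vx)^2,
 \qquad \vx\in\R^n,\ u\in\R .
\end{equation}
Taking $u=K\vx$ shows that $P\ge Q$. Hence $0<W<P$, that is, $0<\gamma<1$.
For the packet with $u_i=K\vx_i$, summing \eqref{eq:square} over
$i=0,\dots,N-1$ gives $J=\|\vx\|_P^2-\|\vx\|_Q^2\le\|\vx\|_W^2$, so this packet
is feasible.

For an arbitrary packet, \eqref{eq:square} gives
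$\|\vx_i\|_P^2\le\|\vx_i\|_Q^2+\|\vx_{i+1}\|_P^2$. Summing over
$i=m,\dots,N-1$ yields
\begin{equation}
 \label{eq:tail}
 \|\vx_m\|_P^2\le\sum_{i=m}^{N-1}\|\vx_i\|_Q^2+\|\vx_N\|_P^2\le J(\vx,\vu),
 \qquad 1\le m\le N .
\end{equation}
If the packet is feasible, the right-hand side is at most
$\|\vx\|_W^2\le\gamma\|\vx\|_P^2$.

Now let $k_j<k\le k_{j+1}$. By \eqref{eq:drop}, $\vx(k)$ is the predicted state
$\vx_m$ of the packet received at time $k_j$, with $1\le m=k-k_j\le N$. Thus, by
induction on $j$,
\[
 \|\vx(k)\|_P^2\le\gamma\|\vx(k_j)\|_P^2\le\gamma^{j+1}\|\vx(k_0)\|_P^2 .
\]
Since $k-k_0\le(j+1)N$, this proves \eqref{eq:rate}. \hfill$\square$

\medskip
{\em Proof of Theorem~\ref{thm:main}}.
By Theorem~\ref{thm:exp}, it suffices to show that $\E<Q$.
As above, \eqref{eq:square} gives $P\ge Q$, so $0\le\rho<1$ and the first
factor of $c$ is at least $1$. So is the second, because $\vv=[0,\dots,0,1]^\top$
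satisfies $\|\Phi_{N-1}\vv\|_P^2=B^\top PB=\|\Phi\vv\|_{\bar Q}^2$. Therefore
\[
 \E<(1-\rho)P/c\le(1-\rho)P=\lambda_{\min}(QP^{-1})\,P\le Q .
 \tag*{$\square$}
\]

The ingredients of this argument are familiar. Identity \eqref{eq:square} is
classical in linear-quadratic control and also appears in the proof of
\cite[Lemma 13]{NQO14}. Following a Lyapunov function along the arrival times is
the method of \cite{QueNes11}, and the choice $\|\vx\|_P^2$ is that of
\cite{NQO14}. Inequality \eqref{eq:tail} is an instance of Bellman's inequality,
and tail costs of optimal sequences are used for predictive control with varying
control horizons in \cite{GPSW10}. The principle that feasibility can replace
optimality in a stability proof is the theme of \cite{SMR99}.

The simplification lies in summing \eqref{eq:square} from time $m$ to the
{\em end} of the horizon, where the constraint controls the whole sum at once.
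The proof in \cite{NQO14} runs from time $0$ to time $m$ and must bound the terms
$r(u_i-K\vx_i)^2$ from above. In \eqref{eq:tail} these terms have the favorable
sign and are discarded.

\section{Examples}
\label{sec:example}

The following examples concern the hypotheses; the proofs above do not depend
on them.

{\em Comparison of the two designs}.
For $\vx=\vz$, inequality \eqref{eq:tail} reads
$\|\Phi_{m-1}\vu\|_P^2\le\|\Phi\vu\|_{\bar Q}^2$. The second factor of $c$ is
therefore exactly $1$, and
\[
 c=1+\rho+\dots+\rho^{N-1}.
\]
Take $\E=\varepsilon P$ with $\varepsilon>0$, as in the simulations of
\cite{NQO12b}. Theorem~\ref{thm:main} requires
$\varepsilon<(1-\rho)/(1+\rho+\dots+\rho^{N-1})$, while Theorem~\ref{thm:exp}
requires only $\varepsilon<1-\rho$.

{\em The threshold $\E=Q$}.
Let $P,Q>0$ satisfy \eqref{eq:ric} for any plant \eqref{eq:plant}, and let
$W=P-Q+\E$ with $\E\ge Q$. Choose $u_0=K\vx+r^{-1/2}\|\vx\|_Q$ and $u_i=K\vx_i$
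for $i\ge1$. By \eqref{eq:square},
\[
 J(\vx,\vu)=\|\vx_1\|_P^2=\|\vx\|_P^2\le\|\vx\|_W^2 .
\]
These packets are feasible, and they keep $\|\vx(k)\|_P$ constant when no
dropouts occur. Hence, for $\E=\theta Q$ with $\theta>0$, convergence holds for
all initial states, feasible packets, and bounded dropouts if and only if
$\theta<1$.

{\em The first index of the cost}.
Suppose that $\|\vx_0\|_Q^2$ is added to $J$, as printed in
\cite[Section 2]{NQO12a}. This only shrinks the feasible set, so
Theorem~\ref{thm:main} covers that reading too. It is vacuous, however. The first
inequality in \eqref{eq:tail} also holds for $m=0$, so the enlarged cost is at
least $\|\vx\|_P^2$. As $W<P$, no state $\vx\ne\vz$ then has a feasible packet.

{\em The number of dropouts}.
At the $N$-th consecutive dropout the buffer is exhausted, and the protocol
specifies no input. Neither of the usual conventions restores the theorem.
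Take $n=1$, $N\ge2$, $A=4$, and $B=Q=P=1$. Then $\rho=0$ and $c=1$, so
$\E=W=1/4$ is admissible. At the state $x$, the packet
$[-4x,0,\dots,0,x/2]^\top$ produces the states $0,\dots,0,x/2$ and is feasible.
Suppose that each arrival is followed by exactly $N$ dropouts. From one arrival
to the next, the state is multiplied by $2$ if the exhausted buffer outputs
zero, and by $5/2$ if it repeats its last entry.

\end{document}
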